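# Opponent-Unaware Learning with Memory in Linear-Quadratic Stochastic Games: A Sharp Exploration Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firms that learn from data seldom discard it. Yet the known guarantee that opponent-unaware least-squares learners reach the Nash equilibrium of a linear-quadratic game has them erase their data after every update. We ask what happens if they remember. With exploration noise of size $t^{-\nu}$, forgetful players converge for every $\nu\in(0,1/2)$. We prove that any longer memory, from two epochs to the full history, creates a sharp threshold at $\nu=1/6$. Below it, a sufficiently stable equilibrium attracts nearby play. Above it, under a nondegeneracy condition, players who start exactly at equilibrium acquire a bias of order one within a bounded number of updates, however long the epochs are. The single-agent optimal choice $\nu=1/4$ is on the unstable side. In standard scalar two-player games with two epochs of memory, the equilibrium is learned with probability zero for every $\nu>1/6$. In a symmetric sticky-price Cournot duopoly, the instability can carry the firms from the Nash strategy to the exact cartel strategy.

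## 1 Introduction

Many pricing and production algorithms are designed for a single decision maker and then deployed against competitors. Chu, Gao and Zhang (2026), henceforth CGZ, show that this can be harmless in linear-quadratic (LQ) stochastic games. Each of their players fits a single-agent model, plays its optimal strategy with independent noise of size $t^{-\nu}$, and updates at geometrically spaced times. Under a stability condition, play converges to the feedback Nash equilibrium for every $\nu\in(0,1/2)$.

These players use only the most recent epoch of data. A player who believes that she is alone in a stationary environment has no reason to do so, and standard single-agent schemes use the whole history (Keskin and Zeevi, 2014; Wang and Janson, 2021). Our question is: *must unaware players forget in order to reach equilibrium, and if they remember, how much must they explore?*

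### 1.1 A Motivating Application: Dynamic Cournot Competition

Consider $M$ firms with outputs $q^m_t$ and sticky price
$$p_{t+1}=sp_t+(1-s)\Big(a-b\sum_m q_t^m\Big)+\omega_t .\tag{1}$$
Firm $m$ maximizes $\mathbb E\sum_t\rho^t(p_{t+1}-c_m-\frac12q^m_t)q_t^m$ and regresses $p_{t+1}$ on $(1,p_t,q_t^m)$.

Within one epoch, a firm's output varies, given the price, only through its private experiments. Across two epochs it also varies because the firm changed its strategy. Its rivals changed theirs at the same time, and the regression attributes their effect to the firm. The resulting bias causes the next change of strategy. We determine when this loop dies out.

### 1.2 Our Contributions

- **A sharp threshold.** For any number of players, any dimensions and any memory of at least two epochs, a sufficiently stable, nondegenerate equilibrium is stable under learning if $\nu<1/6$ and unstable if $\nu>1/6$ (Theorems 1 and 2).
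- **Almost-sure failure.** In standard scalar two-player games, one extra epoch of memory takes the probability of learning the equilibrium from one to zero for every $\nu>1/6$ (Theorem 3).
- **Market consequences.** The threshold applies to the three main Cournot calibrations of CGZ. Symmetric duopolists with full memory can pass from Nash play to cartel play in three updates (Section 5).

### 1.3 Related Work

**Learning with misspecified market models.** The omitted-variable bias from ignoring rivals is well known. Cooper, Homem-de-Mello and Kleywegt (2015) show that it supports non-Nash limits without exploration. Baek, Farias and Wu (2026) show, in a fluid limit with one initial exploration phase, that the learners' own moves can create the correlation behind it. Light and Wang (2026) study batch estimates, for which independent experiments lead to Nash equilibrium.

Closest to our question, Wu and Zeevi (2026) study full-history least squares in static pricing. They prove convergence to Nash equilibrium under non-vanishing exploration. For decaying exploration they prove convergence of average prices to a random limit and observe dispersed outcomes numerically. To our knowledge, no earlier work identifies a critical decay rate or proves that a stable equilibrium is learned with probability zero under such exploration.

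**Escape dynamics and nonconvergence.** Self-reinforcing moves from Nash to collusive play appear in Janjgava and Slobodyan (2011) and Cho and Williams (2024). In the latter they are rare large deviations, whereas ours have probability tending to one. They also resemble bursting in adaptive control (Anderson, 1985). Using fresh noise to exclude a limit is a classical idea (Pemantle, 1990), but our equilibrium is linearly stable, so those results do not apply.

**Notation.** We write $\bar x=(1,x^\top)^\top$, and $\Rightarrow$ for convergence in law. With two players, $j$ denotes the opponent of $m$.

Sections 2 and 3 describe the algorithm and the equilibrium. Section 4 states the results, Section 5 applies them, and Section 6 outlines the proofs, which are given in full in the appendix.

## 2 Problem Formulation

### 2.1 Setup of LQ Stochastic Games

The state $x_t\in\mathbb R^n$ starts at a fixed point and follows
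$$x_{t+1}=\mathbf A\bar x_t+\sum_{m=1}^MB_mu^m_t+\omega_t,\qquad \mathbf A=[A_0,A],$$
where $u_t^m\in\mathbb R^{d_m}$ and the $\omega_t$ are i.i.d. $N(0,\Sigma_\omega)$ with $\Sigma_\omega\succ0$. Player $m$ has discount factor $\rho\in(0,1)$ and running cost
$$x_t^\top Q_mx_t+x_{t+1}^\top H_mu^m_t+(u_t^m)^\top R_mu_t^m+x_t^\top q_m+(u^m_t)^\top r_m .$$
A strategy is a matrix $K_m=[f_m,-F_m]$ in a compact admissible set. We stack the strategies into $K$ and the controls into $u_t$, and put $B=[B_1,\dots,B_M]$.

### 2.2 The $\epsilon$-Greedy Least-Squares Algorithm with Memory

Fix $\lambda>1$, $\bar\alpha>0$, $\nu\in(0,\frac12)$, $\tau\ge n+2+\sum_md_m$, and a memory $L\in\{1,2,\dots,\infty\}$. Epoch $k\ge0$ is a time interval $I_k$ of length $\tau_k=\lfloor\tau\lambda^k\rfloor$, and $\alpha_k=\bar\alpha\tau_k^{-\nu}$. In epoch $k$, player $m$ does the following.

1. She plays $u_t^m=K^k_m\bar x_t+\alpha_kv_t^m$, with independent standard Gaussian $v^m_t$.
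2. She regresses $x_{t+1}$ on $(\bar x_t,u^m_t)$ over the last $\min(L,k+1)$ epochs. This gives $\hat\Theta^k_m=(\hat{\mathbf A}_m^k,\hat B^k_m)$ and a residual covariance.
3. If the fitted control problem has a finite value, she takes an optimal admissible ("greedy") strategy as $K_m^{k+1}$. Otherwise she rejects the estimate and uses the last accepted one.

For $L=1$ this is the algorithm of CGZ with Gaussian noise, synchronous epochs and no ridge penalty. We write $\beta^k_m=\hat B_m^k-B_m$ for the error in a player's estimate of her own impact.

## 3 The Feedback Nash Equilibrium and Its Sensitivity

Let $K^*$ be a feedback Nash equilibrium in the interior of the admissible set, and put $\delta^k=K^k-K^*$. At equilibrium, player $m$ faces the model $\Theta_m^*=(\mathbf A^*_m,B_m)$, where $\mathbf A_m^*=\mathbf A+\sum_{j\ne m}B_jK_j^*$. Two assumptions hold throughout.

**Assumption 1.** $\sup\|A-\sum_mB_mF_m\|<1$, the supremum being over admissible profiles.

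**Assumption 2.** Estimates near $\Theta_m^*$ are accepted. Their greedy strategy is the unconstrained Riccati solution $\Phi_m$, a $C^2$ function of the drift estimate alone, with $\Phi_m(\Theta^*_m)=K^*_m$.

The first is Assumption 3 of CGZ. The second holds for both model classes in their Appendices B and C when the Riccati solution is interior.

Let $D$ be the Jacobian at $K^*$ of the best-response map $K\mapsto(\Phi_m(\mathbf A+\sum_{j\neq m}B_jK_j,B_m))_m$. Its spectral radius $\zeta$ is at most the stability constant of CGZ. The models
$$\Theta_m(\beta)=(\mathbf A_m^*-\beta K_m^*,\;B_m+\beta)$$
all make the same predictions under equilibrium play. Let $G_m$ be the derivative of $\beta\mapsto\Phi_m(\Theta_m(\beta))$ at $0$, and write $G\beta=(G_m\beta_m)_m$. With $\Gamma^*$ the stationary value of $\mathbb E[\bar x\bar x^\top]$ under $K^*$, define the quadratic map
$$\mathcal Q(\beta)_m=\sum_{j\ne m}B_j\,(G_j\beta_j)\,\Gamma^*\,(G_m\beta_m)^\top .$$
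We call the equilibrium **nondegenerate** if no iterate of $\mathcal Q$ vanishes identically.

In *scalar* games, where $n=d_m=1$ for all $m$, this is easy to check. Let $\Xi^*=\mathbf A+BK^*$ and let $U_m$ be the equilibrium value function. Player $m$'s shadow price of the next state is
$$\pi_m(x)=H_mK_m^*\bar x+\rho U_m'(\Xi^*\bar x)=:\Lambda_m\bar x .$$

**Lemma 1.** *Consider a scalar game with $\Lambda_m\neq0$.*

*(i) $G_m$ is a nonzero multiple of $\Lambda_m$.*

*(ii) For each compact $\mathcal B\subset\mathbb R\setminus\{0\}$ there is $r>0$ such that the greedy strategies of accepted estimates within $r$ of $\Theta_m(\mathcal B)$ are at distance at least $r$ from $K^*_m$.*

*(iii) If, for some $j\ne m$, the stationary equilibrium law satisfies*
$$B_jB_m\,\mathbb E[\pi_j(x)\pi_m(x)]\neq0,\tag{2}$$
*then the $m$-th component of every iterate of $\mathcal Q$ is a nonzero polynomial.*

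## 4 Main Results

Averaging over old epochs slows best-response dynamics. We measure this by
$$\psi_L(\theta)=\lambda^{\theta}\,\frac{\sum_{0\le i<L}\lambda^{-(1-\theta)i}}{\sum_{0\le i<L}\lambda^{-i}},$$
which increases with $L$.

**Theorem 1 (Stability below $1/6$).** *Let $2\le L\le\infty$ and $\nu<1/6$. Suppose $2\nu\le\theta<\frac12-\nu$ and $\zeta\psi_L(\theta)<1$. There are $c,C>0$ such that, if $\|\delta^0\|\le c\alpha_0^2$, then with probability tending to one as $\tau\to\infty$,*
$$\|K^k-K^*\|+\|\hat\Theta^k-\Theta^*\|\le C\alpha_0^2\lambda^{-\theta k}\qquad\text{for all }k\ge0 .$$

If $\zeta\psi_L(1/3)<1$, we may take $\theta=1/3$ for every $\nu<1/6$. The error at time $t$ is then $O(t^{-1/3})$.

For $\nu>1/6$, put
$$\gamma=3\nu-\tfrac12>0,\qquad k_\nu=\min\{k\ge1:2^{k-1}\gamma\ge\nu\}.$$

**Theorem 2 (Instability above $1/6$).** *Let $2\le L\le\infty$ and $\nu>1/6$. If the equilibrium is nondegenerate and $K^0=K^*$, then*
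$$\lim_{r\downarrow0}\ \liminf_{\tau\to\infty}\ \mathbb P\big(\|\beta^{k_\nu}\|\ge r\big)=1 .$$
*In a scalar game satisfying (2), the same limit holds for the event that player $m$ either rejects this estimate or has $\|K_m^{k_\nu+1}-K_m^*\|\ge r$.*

No condition on $\zeta$ appears, so stronger best-response stability does not help. For $\nu=1/4$ we have $k_\nu=1$: the first estimate that pools two epochs is already inconsistent.

Theorem 2 leaves open whether play might return to equilibrium and converge later. We exclude this in the standard scalar game. Let $\mathcal L=\{\hat\Theta^k\to\Theta^*\}$ be the event that the players learn the equilibrium. On $\mathcal L$ we have $K^k\to K^*$. For the algorithm of CGZ, their Theorem 1 and Proposition 1 give $\mathbb P(\mathcal L)=1$.

**Theorem 3 (Almost-sure failure).** *Consider a scalar two-player game with $A_0=H_m=q_m=r_m=0$, $Q_m,R_m>0$ and $AB_1B_2\ne0$, and an equilibrium with $f^*=0$ and $\zeta<1/\lambda$. Let $L=2$ and $\nu>1/6$. Then $\mathbb P(\mathcal L)=0$ for every $\tau$, $\bar\alpha$ and $K^0$.*

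*If the regressions are constrained by $|\hat B_m|\le\bar B$, for any $\bar B>\max_m|B_m|$, then also $\mathbb P(K^k\to K^*)=0$.*

The hypotheses hold, for example, when $A=1/2$ and the $B_m$ are small. They imply $\zeta\psi_2(1/3)<1$, so Theorem 1 covers the same games.

This identifies the cost of memory in these games. Sum $\|\delta^k\|^2+\alpha_k^2$ over the first $T$ time steps. The forgetful players of CGZ achieve $T^{1/2}$, up to logarithms, with $\nu=1/4$. With $L=2$ and constrained regressions, the sum is almost surely not $o(T)$ when $\nu>1/6$. When $\nu\le1/6$, exploration alone contributes order $T^{1-2\nu}\ge T^{2/3}$. Theorem 1 attains $T^{1-2\nu}$ for $\nu<1/6$. The best exponent therefore rises from $1/2$ to $2/3$.

## 5 Application: Dynamic Cournot Competition with Sticky Prices

In model (1), $B_m=-(1-s)b$. The first-order condition identifies $B_m\pi_m(p)$ with the markup $\mathbb E[p_{t+1}\mid p_t=p]-c_m-q_t^m$. If the firms share the equilibrium gain $F^*$, their markups have the same slope in $p$. Condition (2) then holds whenever mean markups are positive.

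The three calibrations in Table 1 of CGZ have equal gains, and their entries give mean markups between $2.3$ and $6.3$. They use $\lambda=1.1$, for which $\psi_\infty(1/3)<1.53$, and they have $\zeta\le0.5831$. Hence Theorems 1 and 2 both apply, and the threshold is exactly $1/6$ for every $L\geq2$.

### 5.1 Loss of the Single-Agent Rate

With $L=1$ and $\nu=1/4$, the estimates in these markets converge at rate $t^{-1/4}$ up to logarithms. With memory, that rate has probability zero.

**Proposition 1.** *Consider a scalar two-player game satisfying (2), with $2\le L\le\infty$ and $\nu=1/4$. For every $\tau$, $K^0$ and $\theta>3/14$,*
$$\mathbb P\big(\|\hat\Theta^k-\Theta^*\|=O(\tau_k^{-\theta})\big)=0 .$$

### 5.2 From Nash Equilibrium to the Cartel

Consider a duopoly with $c_1=c_2$, $K_1^*=K_2^*$ and positive mean markups. Let $K^c$ be the optimal strategy for the model $(\mathbf A,2B_1)$, and assume it is interior. Costs are equal and convex, so a cartel splits output equally, and $(K^c,K^c)$ maximizes joint discounted profit.

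**Proposition 2.** *Let $L=\infty$, $K^0=K^*$ and $\nu\in(\frac16,\frac14)$, with $2^i\gamma\ne\nu$ for all integers $i\ge0$. As $\tau\to\infty$, both firms satisfy, in probability,*
$$K^k_m\to K_m^*\quad\text{for }k\le k_\nu,\qquad K_m^k\to K^c\quad\text{for each fixed }k>k_\nu .$$

For example, $\nu=0.22$ gives $k_\nu=2$. Two firms that start at equilibrium and experiment independently adopt the cartel strategy at their third update.

## 6 Sketched Proofs of the Main Results

**Step 1: The bias.** Strategy changes of size $\delta$ give the players' actions a covariance of order $\delta^2$, while exploration gives each a variance $\alpha^2$. The error in $\hat B_m$ is therefore of order $\delta^2/\alpha^2+\varepsilon$, where $\varepsilon=t^{-1/2}/\alpha$ is the sampling error.

**Step 2: The threshold.** This error is the size of the next strategy change. The recursion $\delta\mapsto\delta^2/\alpha^2+\varepsilon$ has a small attracting fixed point if $\varepsilon\ll\alpha^2$, that is, if $t\alpha^6\gg1$. If $\varepsilon\gg\alpha^2$, the ratio $\delta/\alpha^2$ is squared at each update until the bias is of order one.

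**Step 3: Excluding slow convergence.** In Theorem 3, a convergent path might avoid the bias by having only one player move at a time. Fresh noise forces such a path to resemble alternating best responses. These contract quickly to the scale at which Step 2 expels the path.

## 7 Conclusion

Forgetting is essential to the convergence of unaware learners at the single-agent exploration rate. With memory, the critical exploration variance is $t^{-1/3}$, well above the single-agent choice $t^{-1/2}$.

Several questions remain. Theorem 1 is local, and we do not treat $\nu=1/6$. Almost-sure nonconvergence is proved only for the class in Theorem 3. For Cournot markets we prove instability and loss of rate, but do not exclude eventual slow convergence.

## Additional Notation

At the end of epoch $k$, $\langle\cdot\rangle$ denotes the time average over the regression window, and $w_i$ is the fraction of that window occupied by epoch $i$. We often drop the index $k$. Positive constants $c,C$ do not depend on $k$ or $\tau$.

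For fixed $\tau$, we write $X\lesssim Y$ or $X=O_*(Y)$ if $|X|=O(\tau_k^\eta Y)$ along the sample path for every $\eta>0$. We put $h=\tau_k^{-1/2}$ and $\varepsilon=h/\alpha_k$, so that $\varepsilon/\alpha^2\asymp\tau_k^\gamma$.

## Appendix A. The Pooled Estimator

Let $\Gamma(K,\alpha)$ be the stationary value of $\mathbb E[\bar x\bar x^\top]$ under profile $K$ and exploration scale $\alpha$. It is smooth in $(K,\alpha^2)$ and uniformly positive definite. Let $e_k$ be the distance between the empirical second-moment matrix of $(\bar x_t,v_t,\omega_t)$ on $I_k$ and $\operatorname{diag}(\Gamma(K^k,\alpha_k),I,\Sigma_\omega)$. Put $\bar e_k^2=\sum_iw_ie_i^2$.

**Lemma 2 (Moments).** *For every $p<\infty$, $\|e_k\|_{L^p}\le C_p\tau_k^{-1/2}$.*

*Proof.* By Assumption 1, all moments of $x_t$ are uniformly bounded. The centered blocks involving $v$ or $\omega$ are averages of martingale differences, so Burkholder's inequality bounds them.

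Within an epoch, $x_{t+1}=c_0+A_{\rm cl}x_t+\omega_t+\alpha_kBv_t$, with $c_0,A_{\rm cl}$ fixed at its start. Average this identity and its outer square. The empirical first and second moments of $x_t$ then solve the stationary equations up to $O(\tau_k^{-1/2})$ in $L^p$. The operators $I-A_{\rm cl}$ and $X\mapsto X-A_{\rm cl}XA_{\rm cl}^\top$ have uniformly bounded inverses, which gives the claim. ∎

Markov's inequality and a union bound give two consequences. For each $\eta>0$, with probability tending to one as $\tau\to\infty$, we have $\bar e_k\le C\tau_k^{-1/2+\eta}$ for all $k$. For fixed $\tau$, almost surely $e_k,\bar e_k\lesssim h$.

Define
$$X=\langle\bar x\bar x^\top\rangle,\quad \bar K=\langle u\bar x^\top\rangle X^{-1},\quad \tilde u=u-\bar K\bar x,\quad S=\langle\tilde u\tilde u^\top\rangle,\quad N=\langle\omega\tilde u^\top\rangle .$$
Regressing $x_{t+1}$ on $\bar x_t$ alone gives $\hat\Xi=\mathbf A+B\bar K+\langle\omega\bar x^\top\rangle X^{-1}$. Partitioned (Frisch–Waugh) regression yields the exact identities
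$$\beta_mS_{mm}=\sum_{j\ne m}B_jS_{jm}+N_m,\qquad \hat\Theta_m=\big(\hat\Xi-(B_m+\beta_m)\bar K_m,\;B_m+\beta_m\big).\tag{3}$$

Put $\bar\delta=\sum w_i\delta^i$, $\sigma^2=\sum w_i\|\delta^i\|^2$ and $\hat\alpha^2=\sum w_i\alpha_i^2$. Since $\nu<1/2$, we have $\hat\alpha\asymp\alpha$. Also put
$$W=\sum w_i(\delta^i-\bar\delta)\Gamma^*(\delta^i-\bar\delta)^\top,\qquad \varrho=\sigma^2\alpha+\sum w_i\|\delta^i\|^2(\|\delta^i\|+\alpha_i).$$
Both $W$ and $\varrho$ are $O(\sigma^2)$.

**Lemma 3 (Expansion).** *If $\sigma+\alpha+\bar e$ is small, then*
$$\bar K-K^*=\bar\delta+O\big((\sigma+\alpha)(\sigma+\bar e)\big),\qquad N=O\big((\sigma+\alpha)\bar e\big),\tag{4}$$
$$S=\hat\alpha^2I+W+O\big(\varrho+(\sigma+\alpha)\bar e\big).\tag{5}$$
*If $\beta$ is also small, then*
$$\delta^{k+1}=D\bar\delta+G\beta+O(\bar e+\sigma\alpha+\sigma^2+\|\beta\|^2).\tag{6}$$

*Proof.* On $I_i$, set $z=u-K^*\bar x=\delta^i\bar x+\alpha_iv$. The average of $\bar x\bar x^\top$ over $I_i$ is $\Gamma^*+O(\|\delta^i\|+\alpha_i^2+e_i)$. Summing over epochs and applying Cauchy–Schwarz gives $X=\Gamma^*+O(\sigma+\alpha^2+\bar e)$, $\langle\omega\bar x^\top\rangle=O(\bar e)$, $\langle\omega z^\top\rangle=O((\sigma+\alpha)\bar e)$, and
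$$\langle z\bar x^\top\rangle=\bar\delta\Gamma^*+O\big((\sigma+\alpha)(\sigma+\bar e)\big),$$
$$\langle zz^\top\rangle=\hat\alpha^2I+\sum w_i\delta^i\Gamma^*(\delta^i)^\top+O\big(\varrho+(\sigma+\alpha)\bar e\big).$$
Since $\tilde u$ is the residual of $z$ on $\bar x$, and $\sigma^3\le\varrho$, we obtain (4) and (5). Finally, (3) gives
$$\hat{\mathbf A}_m=\mathbf A_m^*+\sum_{j\ne m}B_j(\bar K_j-K_j^*)-\beta_m\bar K_m+O(\bar e),$$
and Taylor expansion of $\Phi_m$ gives (6). ∎

The next lemma says that an estimate cannot repeatedly hit a small target.

**Lemma 4 (Fresh noise).** *Consider a scalar two-player game, and fix $m$ and $\tau$. There are $\sigma$-fields $\mathcal G_k$, making $K^0,\dots,K^k$, $K_j^{k+1}$, $\bar K$ and $\hat\Xi$ measurable, with the following property. Let $\eta>0$, and let $V_k>0$ and $\mathcal J_k\subset[-1,1]$ be $\mathcal G_k$-measurable, with Lebesgue measure $|\mathcal J_k|\le\tau_k^{-\eta}\alpha h/V_k$. Then almost surely only finitely many $k$ satisfy both $\beta^k_m\in\mathcal J_k$ and $S_{mm}\le V_k$.*

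*Proof.* On $I_k$ let $n_t=\omega_t+\alpha B_mv_t^m$. Gaussian regression gives $v_t^m=\mathbb E[v_t^m\mid n_t]+\varsigma\tilde v_t$, with $\varsigma\ge c$. The $\tilde v_t$ are i.i.d. standard normal and independent of the earlier history and of $(n_t,v_t^j)_{t\in I_k}$. Those variables determine the states and all of player $j$'s data.

Let $y=(x_{t+1})_t$, viewed as a vector over the window. Let $\mathbf e$ be the unit vector, supported on $I_k$, along the residual of $y$ on $\bar x$ within $I_k$. Put $Z=\tilde v\cdot\mathbf e$. Let $\mathcal G_k$ be generated by the earlier history, $(n_t,v_t^j)_{t\in I_k}$ and $\tilde v-Z\mathbf e$. Given $\mathcal G_k$, $Z$ is standard normal.

Since $\mathbf e\perp\bar x$, varying $Z$ leaves $\bar K$ fixed and moves $\tilde u^m$ along $\alpha\varsigma\mathbf e$. Thus $\hat B_m=y\cdot\tilde u^m/|\tilde u^m|^2$ is a linear function of $Z$ divided by a quadratic. It takes each value at most twice, and
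$$\frac{d\hat B_m}{dZ}=\alpha\varsigma\,\frac{y\cdot\mathbf e-2\hat B_m\,\tilde u^m\cdot\mathbf e}{|\tilde u^m|^2}.$$
When $e_k$ is below a small constant, $y\cdot\mathbf e\ge c\sqrt{\tau_k}$ and $|\tilde u^m\cdot\mathbf e|=\alpha|v^m\cdot\mathbf e|\le C\alpha\sqrt{\tau_k}$. If also $|\beta_m|\le1$ and $S_{mm}\le V_k$, the derivative is at least $c\alpha h/V_k$ for large $k$. The values of $Z$ meeting these conditions with $\beta_m\in\mathcal J_k$ therefore have measure at most $C\tau_k^{-\eta}$. Borel–Cantelli and $e_k\to0$ finish the proof. ∎

By (3), near equilibrium $K_m^{k+1}$ is a $\mathcal G_k$-measurable $C^1$ function of $\beta_m^k$, with
$$\frac{dK_m^{k+1}}{d\beta_m}=G_m+O\big(|\beta_m|+\|\bar K-K^*\|+\|\hat\Xi-\Xi^*\|\big).\tag{7}$$

## Appendix B. Proofs of Theorems 1 and 2

### B.1 Proof of Theorem 1

Choose a norm in which $\|D\|\psi_L(\theta)<1$, and $\eta>0$ with $\theta+\eta<\frac12-\nu$. Work on the event that $\bar e_k\le C\tau_k^{-1/2+\eta}$ for all $k$. Put $r_k=c_*\alpha_0^2\lambda^{-\theta k}$, with $c_*$ to be chosen. Since $\theta\ge2\nu$, we have $r_k\le Cc_*\alpha_k^2$ and $3\nu+\eta<\frac12$. Hence
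$$\frac{\bar e_k}{\alpha_kr_k}\le\frac C{c_*}\,\tau^{3\nu+\eta-1/2}\,\lambda^{-(1/2-\nu-\eta-\theta)k}=o(1)$$
as $\tau\to\infty$, uniformly in $k$.

Suppose $\|\delta^i\|\le r_i$ for $i\le k$. Then $\sigma\le Cr_k$, because $\theta<1/2$. By (5), $S_{mm}\succeq\hat\alpha^2I/2$ for large $\tau$. Equations (3)–(5) give
$$\|\beta^k\|\le C\big(r_k^2/\alpha_k^2+\bar e_k/\alpha_k\big)\le(Cc_*+o(1))r_k .$$
Moreover $\sum_iw_ir_i\le(1+o(1))\psi_L(\theta)r_{k+1}$. So (6) gives
$$\|\delta^{k+1}\|\le\big(\|D\|\psi_L(\theta)+Cc_*+o(1)\big)r_{k+1}.$$
Taking $c_*$ small and then $\tau$ large closes the induction. The bound on $\hat\Theta^k$ follows from (3) and (4). ∎

### B.2 Proof of Theorem 2

Only finitely many epochs are involved, so $\bar e=O_P(\tau^{-1/2})$ and $\alpha\asymp\tau^{-\nu}$. Put $\ell_k=\tau^{-2\nu+2^{k-1}\gamma}$. Then
$$\ell_1=\tau^{\nu-1/2},\qquad \ell_{k+1}=\tau^{2\nu}\ell_k^2,\qquad \ell_k=o(\ell_{k+1}).$$
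By the definition of $k_\nu$, we have $\ell_k=o(\alpha)$ for $k<k_\nu$, and $\alpha=O(\ell_{k_\nu})$. In particular $\ell_{k_\nu}\to0$.

In epoch $0$, $\tilde u$ is $\alpha_0$ times the residual of $v$ on $\bar x$. So (3) gives $\beta^0=\alpha_0^{-1}\langle\omega v^\top\rangle+o_P(\ell_1)$. By the central limit theorem, $\beta^0/\ell_1\Rightarrow\xi$, a Gaussian matrix with a density.

We claim that for $1\le k\le k_\nu$ there is $C_k>0$ with
$$\delta^k/\ell_k\Rightarrow C_k\,G\mathcal Q^{k-1}(\xi).\tag{8}$$
For $k=1$ this follows from (6). Suppose it holds up to $k$. Earlier deviations are $o_P(\ell_k)$, so
$$W=w_k(1-w_k)\,\delta^k\Gamma^*(\delta^k)^\top+o_P(\ell_k^2).$$
Since $L\ge2$, $w_k$ has a limit in $(0,1)$. Also $\varrho+(\sigma+\alpha)\bar e=o_P(\ell_k^2)$, because $\tau^{-1/2}=o(\ell_1)$ and $\alpha\tau^{-1/2}\asymp\tau^{-\gamma}\ell_1^2$. Therefore (3)–(5) give
$$\big(\beta^k_mS_{mm}/\ell_k^2\big)_m\Rightarrow C_k'\,\mathcal Q^k(\xi),\qquad C'_k>0 .\tag{9}$$
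If $k<k_\nu$, then $\tau^{2\nu}S$ tends in probability to a positive multiple of $I$. Thus $\beta^k/\ell_{k+1}$ converges in law to a positive multiple of $\mathcal Q^k(\xi)$, and (6) gives (8) for $k+1$.

At $k=k_\nu$ we have $S=O_P(\ell_k^2)$. The limit in (9) is a nonzero polynomial in $\xi$, so it is nonzero almost surely. Since $\|\beta_m\|\ge\|\beta_mS_{mm}\|/\|S\|$, the first assertion follows.

Under (2), Lemma 1(iii) gives $\mathcal Q^{k_\nu}(\xi)_m\ne0$ almost surely, and hence $G_m\mathcal Q^{k_\nu-1}(\xi)_m\ne0$. So $S_{mm}/\ell_{k_\nu}^2$ is also bounded away from zero in probability. Consequently $|\beta_m^{k_\nu}|$ is tight in $(0,\infty)$. Since $\hat\Theta_m=\Theta_m(\beta_m)+o_P(1)$, Lemma 1(ii) gives the second assertion. ∎

## Appendix C. Proof of Theorem 3

We derive a contradiction on almost every path in $\mathcal L$. Here $\pi_m(x)$ is a positive multiple of $A^*_{\rm cl}x$, where $A_{\rm cl}^*=A-\sum B_mF_m^*$. If $A^*_{\rm cl}=0$, the first-order conditions would give $F^*=0$ and hence $A=0$. So Lemma 1(i) gives $G_m=(0,-g_m)$ with $g_m\ne0$.

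The Riccati gain does not depend on the estimated intercept, and the Riccati offset is linear in it. Thus $D$ splits into an offset block $D_f$ and a gain block with off-diagonal entries $D_1,D_2$. Put $\mu=D_1D_2$, so that $|\mu|<\lambda^{-2}$. Write
$$y^k=F^k-F^*,\qquad\Delta^k=F^k-F^{k-1},\qquad V_m^k=\alpha_k^2+(\Delta_m^k)^2 .$$

**Step 1: Reduction to the gains.** The mean of $x$ over $I_i$ is $O(|f^i|+e_i)$. Since the gains converge, the intercept of $\bar K$ is $\sum w_if^i+o(|f^{k-1}|+|f^k|)+O(\bar e)$. By (3) and $\beta^k\to0$,
$$f^{k+1}=D_f\sum w_if^i+o(|f^{k-1}|+|f^k|)+O_*(h).$$
In a suitable norm $\|D_f\|<1/\lambda$, while $h$ shrinks by a factor tending to $1/\lambda$ over two epochs. Hence $|f^k|\lesssim h$, and the epoch means of $x$ are also $O_*(h)$.

Let $p_i$ be $w_i$ times the stationary variance of $x$ under $(F^i,\alpha_i)$, and set
$$\kappa=\frac{p_{k-1}p_k}{p_{k-1}+p_k},\qquad F^\circ=\frac{p_{k-1}F^{k-1}+p_kF^k}{p_{k-1}+p_k}.$$
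These functions of $(F^{k-1},F^k)$ have uniformly bounded derivatives, and $\kappa\asymp1$. The gain in $\bar K$ is $F^\circ+O_*(h)$.

The vector $\tilde u$ is the residual on $\bar x$ of $\Delta^kx\mathbf 1_{I_{k-1}}+f^i+\alpha_iv$. Every cross moment between its first two terms contains both an offset and an epoch mean of $x$, so it is $O_*(h^2)$. Lemma 2 therefore gives, for $l=1,2$,
$$S_{lm}=\kappa\Delta_l\Delta_m+\hat\alpha^2\mathbf 1_{l=m}+O_*(h\sqrt{V_m}),\qquad N_m=O_*(h\sqrt{V_m}).$$
Thus $S_{mm}\asymp V_m$, and (3) yields
$$\beta_m^k=\varphi^k_m+O_*(\varepsilon),\qquad\varphi_m=\frac{B_j\kappa\Delta_1\Delta_2}{\kappa\Delta_m^2+\hat\alpha^2}.\tag{10}$$
Since $\beta^k\to0$, applying (10) to the player with the smaller move gives
$$\min_m|\Delta_m^k|=o(\alpha).\tag{11}$$

Let $\Phi^F_m$ be the Riccati gain. Then $\Delta_m^{k+1}=\mathcal H_m+O_*(\varepsilon)$, where
$$\mathcal H_m=\Phi_m^F(A-B_jF_j^\circ+\varphi_mF_m^\circ,\;B_m+\varphi_m)-F_m^k$$
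is a deterministic function of $(F^{k-1},F^k)$. Linearizing,
$$y_m^{k+1}=D_m\sum w_iy_j^i+g_m\varphi_m^k+o\big(|y^{k-1}|+|y^k|+|\varphi^k_m|\big)+O_*(\varepsilon).\tag{12}$$

**Step 2: Two effects of fresh noise.** Apply Lemma 4 and (7) at epoch $k-1$. For each $\eta>0$, $F_m^k$ eventually avoids any sequence of sets that are determined by $K^0,\dots,K^{k-1},K_j^k$ and have measure $O(\tau_k^{-\eta}\alpha h/V_m^{k-1})$. Taking intervals centered at $F_m^{k-1}$ gives
$$|\Delta_m^k|\gtrsim\alpha h/V_m^{k-1}.\tag{13}$$
We claim that for each $\eta>0$ and all large $k$,
$$|\Delta_j^k|\ge\max\{|\Delta_m^k|,\ \tau_k^{2\eta}V_m^{k-1}\}\quad\Longrightarrow\quad|\Delta_m^{k+1}|\ge\vartheta:=\tau_k^{-\eta}\frac{\varepsilon|\Delta^k_j|}{V_m^{k-1}} .\tag{14}$$
Fix $F^{k-1}$ and $F_j^k$, and vary $z=\Delta_m^k$. Then
$$\frac{\partial\varphi_m}{\partial z}=B_j\Delta_j\,\frac{\kappa(\hat\alpha^2-\kappa z^2)+z\hat\alpha^2\,\partial_z\kappa}{(\kappa z^2+\hat\alpha^2)^2}.$$
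For small $c$, this has constant sign and order $|\Delta_j|/\alpha^2$ on $|z|\le c\alpha$. So $\{|z|\le c\alpha,\ |\varphi_m|\le c\}$ is an interval. Under the hypothesis of (14), it contains the realized $z$ for large $k$, by (10) and (11).

On this interval $|\partial_z\mathcal H_m|\ge c|\Delta_j|/\alpha^2$, because $g_m\neq0$ and $|\Delta_j|/\alpha^2\to\infty$. The subset where $|\mathcal H_m|\le2\vartheta$ thus has measure $O(\vartheta\alpha^2/|\Delta_j|)=O(\tau_k^{-\eta}\alpha h/V_m^{k-1})$, and is eventually avoided. Since $\vartheta\ge\tau_k^\eta\varepsilon$, the error $O_*(\varepsilon)$ is $o(\vartheta)$. This proves (14).

**Step 3: Convergence cannot be fast.** Suppose $|y^k|\lesssim\max(\alpha,\varepsilon)$.

If $\nu\le1/4$, then $V_m\lesssim\alpha^2$, and (13) gives $\max_m|\Delta_m^k|\gtrsim\varepsilon$. By (14), $\max_m|\Delta_m^k|$ then grows by a factor of at least $\tau_k^{\gamma/2}$ at every late epoch, which is impossible.

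If $\nu>1/4$, then $V_m\lesssim\varepsilon^2$, and by (11) one player has $V_m^{k-1}\asymp\alpha^2$. So (13) gives $|\Delta_1^k\Delta_2^k|\gtrsim\alpha^2$. By (10) and (11), $|\varphi^k|\gtrsim1$. But (12) gives $|\varphi^k|\lesssim\varepsilon$, a contradiction.

Hence, with $Y_k=\max_m|y^k_m|$, the sequence $\lambda^{\theta k}Y_k$ is unbounded for some $0<\theta<\min(\nu,\frac12-\nu)\le\frac14$.

**Step 4: A limiting orbit.** Take a record time $k_0$ of $\lambda^{\theta k}Y_k$. Let $k$ maximize $Y$ on $[k_0,\infty)$, which is possible since $Y_k\to0$. As $k_0\to\infty$, this produces epochs $k$ with
$$\lambda^{\theta k}Y_k\to\infty,\qquad Y_{k+i}\le\lambda^{\theta\max(-i,0)}Y_k\quad(i\ge-k).$$
Along them, $Y_k$ exceeds both $\alpha$ and $\varepsilon$ by a power of $\tau_k$. Pass to a subsequence on which, for all $i\in\mathbb Z$,
$$y^{k+i}_m/Y_k\to z_m^i,\qquad\varphi_m^{k+i}/Y_k\to b_m^i,\qquad|\Delta_m^{k+i}|/\alpha_k\to\chi_m^i\in[0,\infty].$$
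By (12), the $b_m^i$ are finite and, with $w=\lambda/(1+\lambda)$,
$$z_m^{i+1}=D_m\big((1-w)z_j^{i-1}+wz_j^i\big)+g_mb_m^i .\tag{15}$$
Also $z^0\ne0$, and $|z_m^{-i}|\le\lambda^{i/4}$ for $i\ge0$. Say that $m$ *jumps* at $i$ if $z_m^i\ne z_m^{i-1}$. Four facts hold.

(a) $\min_m\chi^i_m=0$, by (11). If $m$ jumps at $i$, then $\chi_m^i=\infty$.

(b) If $\chi_m^i=\infty$, then $b_m^i=0$. If both $\chi_1^i,\chi_2^i$ are finite, then $b_1^i=0$ exactly when $b_2^i=0$. Both statements follow from (a) and the fact that $B_m\varphi_m(\kappa\Delta_m^2+\hat\alpha^2)$ is the same for both players.

(c) If $\chi_m^i>0$ and $\chi_j^{i-1}<\infty$, then $\chi_j^{i+1}=\infty$ and $m$ does not jump at $i$. Indeed, (a) and (14) give $|\Delta_j^{k+i+1}|\ge\tau_k^{\gamma/2}|\Delta_m^{k+i}|$, and the left side is $O(Y_k)$.

(d) There is no infinite run of indices at which both $\chi^i_m$ are finite. On such a run, (13) and (14) would start the larger move at $\gtrsim\varepsilon$ and multiply it by $\tau_k^{\gamma/2}$ at each step. It would exceed $O(\alpha)$ after a bounded number of steps.

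**Step 5: The orbit cannot exist.** Suppose $m$ jumps at $i$. By (a) and (c),
$$\chi^i_m=\chi_j^{i-1}=\infty,\qquad\chi_j^i=\chi_m^{i-1}=0 .$$
So $j$ does not jump at $i$, and $m$ does not jump at $i-1$. By (c), $m$ does not jump at $i+1$ either. By (b), $b_m^i=b_j^{i-1}=0$, and (15) gives
$$z_m^i=D_mz_j^i=\mu z_m^{i-1}.\tag{16}$$
Thus each $|z_m^i|$ is nonincreasing in $i$, and $z^i\ne0$ for $i\le0$.

Next suppose $z^p=\dots=z^{p+4}=z\ne0$. For $i=p+1,p+2,p+3$, (15) gives $g_mb_m^i=z_m-D_mz_j$. Since $\mu\ne1$, this is nonzero for some player, say $j$. By (b), $\chi_j^i<\infty$ at these three indices. By (c), $\chi_m^{p+2}=0$. Both limits are therefore finite at $p+2$, and (b) shows that $z_m\ne D_mz_j$ for *both* players.

By (d), the maximal interval on which the orbit equals $z$ is finite, so it begins with a jump. This contradicts (16). Hence any four consecutive nonpositive indices contain a jump.

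For infinitely many $l$, the same player $m$ thus jumps at least $l$ times in $(-8l,0]$. If $i_0$ is her last jump up to time $0$, then (16) gives
$$0<|z_m^{i_0-1}|\le|\mu|^{l-1}|z_m^{-8l}|\le|\mu|^{l-1}\lambda^{2l}\to0 .$$
This contradiction proves $\mathbb P(\mathcal L)=0$.

**Constrained regressions.** The argument used only admissibility and the update rule near $\Theta^*$, so it also applies with the constraint. The constrained estimate has the form in (3), with $\hat B_m$ clipped to $[-\bar B,\bar B]$. If $K^k\to K^*$, it equals $\Theta_m(\beta_m^k)+o(1)$ with $\beta^k_m$ bounded. It is eventually accepted, since $K_m^*$ stabilizes it and costs are nonnegative. Lemma 1(ii) forces $\beta^k_m\to0$. So $\{K^k\to K^*\}\subset\mathcal L$ almost surely. ∎

## Appendix D. Proofs for Sections 3 and 5

### D.1 Proof of Lemma 1

Consider a model $(\mathbf A',B')$ and a strategy $K$ with stable closed loop $\Xi=\mathbf A'+B'K$. The strategy's value function $U$ is quadratic, and $U'$ depends smoothly on $(K,\Xi)$ alone. Define row vectors $E,\Lambda$ by
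$$E\bar x=2R_mK\bar x+r_m+H_m\Xi\bar x,\qquad\Lambda\bar x=H_mK\bar x+\rho U'(\Xi\bar x).$$
Differentiating the Bellman equation shows that the gradient of the cost in $K$ is $(E+B'\Lambda)\,\mathbb E\sum_t\rho^t\bar x_t\bar x_t^\top$. The last matrix is positive definite, since the fitted noise variance is almost surely positive. An interior minimizer therefore satisfies
$$E(K,\Xi)+B'\Lambda(K,\Xi)=0 .\tag{17}$$

(i) Along $\Theta_m(\beta)$ we have $\Xi=\Xi^*+(B_m+\beta)(K-K_m^*)$, so $d\Xi=B_m\,dK$ at $\beta=0$. In such directions $U(x)$ is stationary for every $x$, because $K_m^*$ is optimal. Differentiating (17) gives
$$(2R_m+2H_mB_m+\rho B_m^2U_m'')\,G_m=-\Lambda_m\neq0 .$$

(ii) Otherwise some accepted models tend to $\Theta_m(\beta)$, with $\beta\neq0$, while their greedy strategies tend to $K_m^*$. Their closed loops tend to $\Xi^*$. Pass to the limit in (17) and subtract the equilibrium condition. This gives $\beta\Lambda_m=0$, a contradiction.

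(iii) By (i), $g=G_j\Gamma^*G_m^\top\ne0$. The plane of the coordinates $(\beta_m,\beta_j)$ is invariant under $\mathcal Q$, which acts on it by $(\beta_m,\beta_j)\mapsto g\beta_m\beta_j(B_j,B_m)$. Both coordinates stay nonzero if they start nonzero. ∎

### D.2 Proof of Proposition 1

We may assume $3/14<\theta<1/4$. Write $t=\tau_k$. On the event in question, $\delta^k$, $\beta^k$ and $\sigma$ are $O(t^{-\theta})$. Hence $S=O(t^{-2\theta})$ and $\varrho+(\sigma+\alpha)\bar e=O(t^{-3\theta})$. By (3)–(5), $W_{12}=O(t^{-3\theta})$.

Put $d=\delta_2^k-\bar\delta_2$. We apply Lemma 4 twice at epoch $k-1$, with $V=t^{-2\theta+\eta}$ and $|\beta|\le t^{-\theta+\eta}$, for arbitrarily small $\eta$. Up to such powers, it excludes intervals of length $\varepsilon'=t^{2\theta-3/4}$.

First, by (7), the derivative of $G_1\Gamma^*d^\top$ in $\beta_2^{k-1}$ is $(1-w_k)G_1\Gamma^*G_2^\top+o(1)$, which is bounded away from zero. Hence $|G_1\Gamma^*d^\top|\gtrsim\varepsilon'$.

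Second, with $K_2^k$ and the earlier strategies fixed, $W_{12}$ equals $w_k\delta_1^k\Gamma^*d^\top$ plus a constant. Its derivative in $\beta_1^{k-1}$ is $w_kG_1\Gamma^*d^\top+O_*(t^{-2\theta})$. This has magnitude $\gtrsim\varepsilon'$, since $\theta>3/16$. Hence $|W_{12}|\gtrsim(\varepsilon')^2=t^{4\theta-3/2}$.

Since $7\theta>3/2$, this contradicts $W_{12}=O(t^{-3\theta})$. ∎

### D.3 Proof of Proposition 2

The claim for $k\le k_\nu$ follows from (8). The hypotheses give $k_\nu\ge2$ and $\alpha=o(\ell_{k_\nu})$. By symmetry $G_1=G_2$, and the two components of $\mathcal Q^{k_\nu-1}(\xi)$ are equal and almost surely nonzero. At epoch $k_\nu$, (5) and (8) therefore show that $S/\ell_{k_\nu}^2$ converges in law to a positive random multiple of the all-ones matrix. Also $N=o_P(\ell_{k_\nu}^2)$.

By (3), $\beta_m\to B_1$ in probability. Since $\bar K_1-\bar K_2\to0$, we get $\hat\Theta_m\to(\mathbf A,2B_1)$. Near this model, estimates are accepted and the greedy strategy is continuous. This follows from Appendix B.2 of CGZ, which solves the problem in closed form whenever $B'<0$ and $\sqrt\rho|A'|<1$. Hence $K_m^{k_\nu+1}\to K^c$. Lemma 1(ii) shows that $K^c\ne K_m^*$.

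Suppose the claim holds up to some $k>k_\nu$. By Lemma 2, $\langle(u^1-u^2)^2\rangle\to0$ and $N\to0$ in probability. The window contains epochs with the two distinct limits $K^*_m$ and $K^c$, so $S_{mm}$ has a positive limit. Thus $S$ tends to a positive multiple of the all-ones matrix, and $\bar K_1-\bar K_2\to0$. As before, $\hat\Theta^k_m\to(\mathbf A,2B_1)$ and $K_m^{k+1}\to K^c$. ∎
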